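# Pixelwise Convergence of Dual-Primal Domain Decomposition Methods, Uniformly in the Size and Shape of the Subdomains

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A standard way to remove noise from an image $f$ is the model of Rudin *et al.* [12]. On a grid $\Omega$ of $N\times N$ pixels it reads

$$\min_u\Big\{\frac\lambda2\|u-f\|^2+\sum_\Omega|\nabla u|\Big\},\tag{1}$$

where $\nabla$ is the forward difference gradient and $|\cdot|$ is the Euclidean length. We denote the minimizer by $u^*$.

Lee and Nam [6, 7] split the dual of (1) and wrote the local problems in primal form. The main theorems of [6] state that, for two rectangular subdomains, the resulting block Gauss-Seidel and relaxed block Jacobi iterates $u^{(n)}$ converge to $u^*$. For the dual form of these methods, see [5]. The dual energy error is now known to be $O(1/n)$, and $O(1/n^2)$ after acceleration [2, 8]. Overlapping methods were analyzed in [3, 10], and Park [11] characterized the energy contraction factor of successive subspace correction.

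These results concern global energies. The constants in the rates grow with the image, so they do not say whether a fixed number of iterations makes every pixel accurate, however large the image is. Louchet and Moisan [9] observed that (1) is nearly local in practice. The decay estimates in [14] need smoothness and nondegeneracy, and the pixelwise bounds in [15] concern the statistical error of the anisotropic model.

In this paper, we show that the convergence in [6] is uniform over all images and pixels, with no bound on the size of the subdomains. The local problems are assumed to be solved exactly. We prove the following, with absolute constants.

- The last iterate satisfies
$$\|u^{(n)}-u^*\|_\infty\le C\lambda^{-1}(\log n)^{-3/8}.$$
This holds for the Gauss-Seidel algorithm on **any** partition of $\Omega$ into two sets, and for the relaxed Jacobi algorithm on **any** partition into any number of sets (Theorem 1).
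- For the Gauss-Seidel algorithm on two rectangles, as in [6], the root mean square of the first $n$ errors at a pixel has the **exact** worst-case order $\lambda^{-1}(\log n)^{-3/2}$ (Theorems 2 and 3).

The lower bound also holds for the last Gauss-Seidel iterate, so no power of $n$ can replace the logarithm in Theorem 1. We do not know the best exponent between $3/8$ and $3/2$ there. For a fixed image and $n\to\infty$, the known algebraic rates are of course better.

The main difficulty is that a single local solve carries information across a whole subdomain. Every iterate can therefore depend on arbitrarily distant data, and a localized energy need not decrease. We show that it still satisfies a proximal-type inequality with an error $O(1/\log n)$ per step, and that these errors accumulate only logarithmically.

Localized energies in two dimensions are used in a similar spirit by Gallay and Slijepčević [4]. Testing a descent inequality with an earlier iterate is an idea of Shamir and Zhang [13], and the proximal view of two-block minimization appears in [2]. Logarithmic cutoffs and noncrossing decompositions of planar flows are classical.

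## 2 Preliminaries

Let $\Omega=\{1,\dots,N\}^2$. For $i=1,2$ we set $(\nabla u)^i(x)=u(x+e_i)-u(x)$ if $x+e_i\in\Omega$, and $(\nabla u)^i(x)=0$ otherwise. All vector fields $\mathbf p$ satisfy $p^i(x)=0$ when $x+e_i\notin\Omega$, and $\operatorname{div}=-\nabla^*$. A field is *admissible* if $|\mathbf p|\le1$ everywhere. In that case $|\operatorname{div}\mathbf p|\le4$.

Multiplying $f$ and all iterates by $\lambda$ reduces (1) to $\lambda=1$. We assume $\lambda=1$ except in the statements of the algorithms and theorems. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute positive constants.

We use the duality of Chambolle [1], with the sign of $\mathbf p$ reversed.

**Proposition 1.** *Let $A\subset\Omega$ and $g:\Omega\to\mathbb R$. Among the admissible fields supported in $A$, a field $\mathbf p$ minimizes $\|g+\operatorname{div}\mathbf p\|$ if and only if $u=g+\operatorname{div}\mathbf p$ satisfies $\mathbf p\cdot\nabla u=|\nabla u|$ on $A$. This $u$ is the unique minimizer of $\frac12\|u-g\|^2+\sum_A|\nabla u|$.*

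We write $U(\mathbf p)=f+\operatorname{div}\mathbf p$, and fix an admissible $\mathbf p^*$ with $u^*=U(\mathbf p^*)$ and $\mathbf p^*\cdot\nabla u^*=|\nabla u^*|$.

Suppose that $\mathbf p,\mathbf p'$ are admissible, and that $\mathbf p\cdot\nabla u=|\nabla u|$ and $\mathbf p'\cdot\nabla u'=|\nabla u'|$ at some pixel. There, $w=u-u'$ and $\mathbf q=\mathbf p-\mathbf p'$ satisfy

$$\mathbf q\cdot\nabla w=(|\nabla u|+|\nabla u'|)(1-\mathbf p\cdot\mathbf p')\ge\tfrac12|\mathbf q|^2|\nabla w|.\tag{2}$$

For a weight $\eta\ge0$ let $\langle\varphi,\psi\rangle_\eta=\sum\eta^2\varphi\psi$, with seminorm $\|\cdot\|_\eta$. Summation by parts gives

$$\langle\varphi,\operatorname{div}\mathbf h\rangle_\eta+\sum\eta^2\,\mathbf h\cdot\nabla\varphi=-b(\varphi,\mathbf h),\qquad b(\varphi,\mathbf h)=\sum_{x,i}\varphi(x+e_i)\,h^i(x)\,(\nabla\eta^2)^i(x).\tag{3}$$

Note that $|(\nabla\eta^2)^i(x)|\le2\eta(x+e_i)|\nabla\eta(x)|+|\nabla\eta(x)|^2$. Hence, if $|\varphi_s|,|\mathbf h_s|\le C$ and the fields $\mathbf h_s$ have disjoint supports, then

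$$\sum_s|b(\varphi_s,\mathbf h_s)|\le C\|\nabla\eta\|\Big(\sum_s\|\varphi_s\|_\eta^2\Big)^{1/2}+C\|\nabla\eta\|^2.\tag{4}$$

Let $\{\Omega_s\}$ be a partition of $\Omega$ into arbitrary sets, and put

$$\bar\Omega_s=\Omega\cap\{x,\ x+e_1,\ x+e_2:\ x\in\Omega_s\}.$$

Each pixel lies in at most three of the sets $\bar\Omega_s$. Let $V_s$ be the space of functions supported in $\bar\Omega_s$, and write $\mathbf p_s=\mathbf 1_{\Omega_s}\mathbf p$. The decomposition of [6] is

$$\Omega_1=\{x_2<N_1\},\qquad\Omega_2=\{x_2\ge N_1\},\qquad\Gamma=\bar\Omega_1\cap\bar\Omega_2=\{x_2=N_1\}.\tag{5}$$

## 3 Local Estimates

Fix a pixel $x_0$. Let $B_\rho=\{x\in\mathbb Z^2:|x-x_0|_\infty\le\rho\}$, $A_0=B_1$, and $A_i=B_{2^i}\setminus B_{2^{i-1}}$ for $i\ge1$. All quantities are extended by zero outside $\Omega$.

We regard $q^i(x)$ as a flow along the edge from $x$ to $x+e_i$. The set of edges with exactly one endpoint in $B_\rho$ is denoted by $\partial B_\rho$.

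In this section $\Gamma$ is either a row of pixels or empty. A field is *one-sided* if it vanishes on all edges with an endpoint above $\Gamma$, or on all edges with an endpoint below $\Gamma$. If $\Gamma$ is empty, every field is one-sided.

The first lemma cuts off a flow across its streamlines.

**Lemma 1.** *Let $\mathbf q$ be one-sided with $|\mathbf q|\le2$. Let $1\le k<j$ and $2^{j-1}<\rho<2^j$ be integers, let $F>0$, and put $F_i=2^{(j-i)/4}F$. There are numbers $\alpha_x,\beta_x\in[0,1]$ and a flow $\mathbf q'$ on the edges meeting $B_\rho$, vanishing on each edge where $\mathbf q$ does, such that*

*(i) $\mathbf q'=\mathbf q$ on the edges meeting $B_{2^k}$;*

*(ii) $\operatorname{div}\mathbf q'(x)=\alpha_x\operatorname{div}\mathbf q(x)$ on $B_\rho$, with $\alpha_x=1$ on $\Gamma$;*

*(iii) $|\mathbf q'(x)-\beta_x\mathbf q(x)|\le2|\mathbf q(x)|^2/F_i$ on $A_i\cap B_\rho$;*

*(iv) $\sum_{\ell\in\partial B_\rho}|q'_\ell|^2\le C\big(2^k+2^jF^2+\sum_{B_\rho}|\operatorname{div}\mathbf q|\big)$.*

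*Proof.* By rounding toward zero and compactness, we may assume that all edge values $q_\ell$ lie in $\varepsilon\mathbb Z$ for some $\varepsilon>0$.

We work in the planar square with center $x_0$ and half-side $\rho+\frac12$, and put a small disc around each pixel. Along each edge $\ell$, outside the discs, we draw $|q_\ell|/\varepsilon$ close parallel segments oriented with the flow.

At each $x\in\Gamma\cap B_\rho$ we add $|\operatorname{div}\mathbf q(x)|/\varepsilon$ short vertical segments on the side where $\mathbf q$ vanishes, oriented so as to balance the flow at $x$. Their tips lie on a horizontal segment $L$ that meets nothing else in the drawing.

Inside each disc, we repeatedly join two unmatched ends that have opposite orientations and are cyclically adjacent among the unmatched ends. This can be done by disjoint arcs. At $x\notin\Gamma$ there remain $|\operatorname{div}\mathbf q(x)|/\varepsilon$ unmatched ends, all with the same orientation.

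We obtain disjoint simple oriented curves, called *strands*. A strand is a loop, a *chord* with both ends on the boundary of the square, or a *loose* strand with an end inside the square. There are at most $\varepsilon^{-1}\sum_{B_\rho}|\operatorname{div}\mathbf q|$ loose strands.

The *level* of a chord is the least $i$ such that it visits the disc of a pixel in $A_i$. A chord of level $i>k$ has cost $\varepsilon/F_i$. All other strands have cost zero.

Let $d(\sigma)$ be the least total cost of the strands met by a curve in the square that joins the strand $\sigma$ to $x_0$ or to $L$. The strand $\sigma$ itself is counted. We define $\mathbf q'$ by sending the flow $\varepsilon\theta(\sigma)$ along each $\sigma$, where $\theta=\max(1-d,0)$.

A strand that visits $B_{2^k}$ or ends on $L$ has $\theta=1$. This gives (i), and also (ii), since matched ends cancel in the divergence.

For $x\in A_i\cap B_\rho$, a short curve around $x$ crosses exactly the segments on the edges from $x$ to $x+e_1$ and $x+e_2$. Their strands have total cost at most $(|q^1(x)|+|q^2(x)|)/F_i$. Thus $\theta$ varies by at most this amount among them, which gives (iii).

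To prove (iv), fix an edge. A chord divides the square into a left and a right side, and all segments on the edge have the same orientation. So a chord uses the edge at most once, and it separates the chords lying before it on that edge from those lying after it.

Among the chords on this edge that can be joined to $x_0$ at cost less than $1$, take the first and the last. They are joined by a curve of cost less than $2$, which must meet all chords between them. The same argument applies to $L$. Hence the chords with $\theta>0$ on any one edge have total cost less than $4$.

In particular, for $i>k$, each edge carries at most $4F_i/\varepsilon$ such chords of level $i$. Each of them uses an edge of $\partial B_{\min(2^i,\rho)}$, so there are at most $C2^iF_i/\varepsilon$ in all. Their contribution to $\mathbf q'$ on $\partial B_\rho$ has Euclidean norm at most

$$C2^{i/2}F_i=C2^{j/2}F\,2^{(i-j)/4},$$

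and these norms sum to at most $C2^{j/2}F$.

The chords of level at most $k$ cross $\partial B_{2^k}$. Together with the loose strands, they contribute at most $2$ on each edge of $\partial B_\rho$, and at most $C(2^k+\sum_{B_\rho}|\operatorname{div}\mathbf q|)$ in total. This proves (iv). $\square$

In the next lemma, $\mathbb E$ is a weighted sum over finitely many pairs $(w,\mathbf q)$, with nonnegative weights of total at most $2$. On $\Gamma$ we require only an inequality on average, which will allow us to apply the lemma to a whole run of an algorithm.

**Lemma 2.** *Let $1\le K<J$ be integers. Suppose that $|w|\le8$, $|\mathbf q|\le2$ and $\mathbf q$ is one-sided for each pair. Suppose also that, in $B_{2^{J+1}}$,*

$$\mathbf q\cdot\nabla w\ge\tfrac12|\mathbf q|^2|\nabla w|,\qquad w=\operatorname{div}\mathbf q\ \text{ off }\Gamma,\qquad\mathbb E(w\operatorname{div}\mathbf q)\ge\tfrac12\mathbb Ew^2-32\cdot4^{-J}\ \text{ on }\Gamma.$$

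*Put $\mu=\mathbb E(w^2+\mathbf q\cdot\nabla w)$. Then the following hold.*

*(i) $\sum_{B_{2^J}}\mu\le C$.*

*(ii) If $\gamma\ge0$ and $\mathbb E\sum_{\Gamma\cap B_\rho}|\operatorname{div}\mathbf q|\le\gamma^2\rho$ for $2^K\le\rho\le2^J$, then $\sum_{B_{2^K}}\mu\le C\big((J-K)^{-3}+\gamma\big)$.*

*Proof.* Take $0\le\eta\le1$ equal to $1$ on $B_{2^J}$ and supported in $B_{2^{J+1}}$, with $\|\nabla\eta\|\le C$. By (3) and (4), $\sum\eta^2\mu\le C(\sum\eta^2\mu)^{1/2}+C$. This proves (i).

For (ii), put

$$\delta_i=\sum_{A_i}\mu,\qquad E_k=\sum_{i\le k}\delta_i,\qquad D_j=\sum_{i\le j}2^{(i-j)/4}\delta_i.$$

Let $K\le k<j\le J$, and let $\ell^+$ denote the right or upper endpoint of an edge $\ell$. By averaging, there is an integer $\rho\in(2^{j-1},2^j)$ with

$$\mathbb E\sum_{\ell\in\partial B_\rho}w(\ell^+)^2\le C2^{-j}D_j.$$

We apply Lemma 1 to each pair and sum by parts:

$$\sum_{B_\rho}(w\operatorname{div}\mathbf q'+\mathbf q'\cdot\nabla w)=\sum_{\ell\in\partial B_\rho}\pm q'_\ell\,w(\ell^+).$$

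Off $\Gamma$ we have $w\operatorname{div}\mathbf q'\ge0$. On $A_i\cap B_\rho$ we have $\mathbf q'\cdot\nabla w\ge-4F_i^{-1}\mathbf q\cdot\nabla w$. So, after applying $\mathbb E$, the left side is at least $\frac12E_k-4D_j/F-C2^{-J}$.

For the right side we use Lemma 1(iv) and

$$\mathbb E\sum_{B_\rho}|\operatorname{div}\mathbf q|\le C\sum_{i\le j}2^i\delta_i^{1/2}+\gamma^2\rho\le C2^j(D_j^{1/2}+\gamma^2).$$

The Cauchy-Schwarz inequality gives

$$E_k\le C\Big(D_j/F+D_j^{1/2}\big(2^{(k-j)/2}+F+D_j^{1/4}+\gamma\big)+2^{-J}\Big).$$

If $D_j=0$, then $E_k=0$. Otherwise we choose $F=D_j^{1/4}$. Since $D_j\le C$, in both cases

$$E_k\le C_0\big(D_j^{3/4}+2^{(k-j)/2}D_j^{1/2}+\gamma+2^{-J}\big).$$

We may assume that $E_K>2C_0(\gamma+2^{-J})$. If $E_k\ge t\ge E_K$, then

$$D_j\ge c\min(t^{4/3},2^{j-k}t^2)\ge ct^{4/3}\qquad\text{for }k+t^{-1/3}\le j\le J.$$

Since $\sum_{j\le l}D_j\le CE_l$, we get $E_l\ge2t$ for $l=k+\lceil Ct^{-1/3}\rceil$, unless $l>J$.

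We iterate this step, starting from $k=K$ and $t=E_K$. By (i), $t$ stays bounded, so the process ends with $l>J$. Therefore

$$J-K\le C\sum_{m\ge0}(2^mE_K)^{-1/3}\le CE_K^{-1/3}.\qquad\square$$

For a function $u$ and an admissible field $\mathbf p$, we define the local duality gap

$$G_r(u,\mathbf p)=\sum_{B_r}\Big(\tfrac12(u-U(\mathbf p))^2+|\nabla u|-\mathbf p\cdot\nabla u\Big).$$

**Lemma 3.** *For every integer $r\ge2$,*

$$|U(\mathbf p)(x_0)-u^*(x_0)|^2\le C\,G_r(u,\mathbf p)+C(\log r)^{-3}.$$

*Proof.* The left side is at most $64$, so we may take $r$ large. Let $\mathbf p'$ minimize $\|U(\cdot)\|$ among the admissible fields equal to $\mathbf p$ outside $B_{r-1}$. Put $u'=U(\mathbf p')$ and $z=u'-U(\mathbf p)$.

The function $z$ is supported in $B_r$, and $\langle u',z\rangle\le0$ by optimality. Hence

$$\|z\|^2\le\langle u-U(\mathbf p),z\rangle+\sum(\mathbf p'-\mathbf p)\cdot\nabla u\le\tfrac12\|z\|^2+G_r(u,\mathbf p).$$

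By Proposition 1 and (2), the single pair $(u'-u^*,\mathbf p'-\mathbf p^*)$ satisfies the assumptions of Lemma 2 with $\Gamma=\emptyset$, $\gamma=0$, $K=1$ and $J=\lfloor\log_2(r-1)\rfloor-1$. Thus $|u'(x_0)-u^*(x_0)|^2\le C(\log r)^{-3}$. $\square$

## 4 Convergence of the Algorithms

Given functions $v_t\in V_t$, the *local step* on $\Omega_s$ computes

$$f_s=\mathbf 1_{\bar\Omega_s}\Big(f+\sum_{t\ne s}v_t\Big),\qquad\tilde u_s=\arg\min_{u\in V_s}\Big\{\frac\lambda2\|u-f_s\|^2+\sum_{\Omega_s}|\nabla u|\Big\},\qquad\tilde v_s=\tilde u_s-f_s.$$

---

**Algorithm: Block Gauss-Seidel** (two subdomains)

Start from $v_1^{(0)}=v_2^{(0)}=0$. For $k=0,1,\dots$

1. Compute $\tilde u_1^k,\tilde v_1^k$ from $v_2^{(k)}$, and set $v_1^{(k+1)}=\tilde v_1^k$.
2. Compute $\tilde u_2^k,\tilde v_2^k$ from $v_1^{(k+1)}$, and set $v_2^{(k+1)}=\tilde v_2^k$.
3. Set $u^{(k+1)}=f+v_1^{(k+1)}+v_2^{(k+1)}$.

---

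**Algorithm: Relaxed Block Jacobi** (any number of subdomains)

Start from $v_s^{(0)}=0$ for all $s$. For $k=0,1,\dots$

1. For all $s$ in parallel, compute $\tilde u_s^k,\tilde v_s^k$ from $(v_t^{(k)})_{t\ne s}$.
2. Set $v_s^{(k+1)}=\frac12(v_s^{(k)}+\tilde v_s^k)$ and $u^{(k+1)}=f+\sum_sv_s^{(k+1)}$.

---

For the partition (5), these are the algorithms of [6], with the sign of $v_s$ reversed.

**Theorem 1.** *Consider the block Gauss-Seidel algorithm on any partition of $\Omega$ into two sets, or the relaxed block Jacobi algorithm on any partition of $\Omega$. There is an absolute constant $C$ such that, for all $N$, $f$, $\lambda>0$ and $n\ge2$,*

$$\|u^{(n)}-u^*\|_\infty\le\frac{C}{\lambda(\log n)^{3/8}}.$$

*Proof.* By Proposition 1, there are admissible fields $\tilde{\mathbf p}^k$ such that $\tilde v_s^k=\operatorname{div}\tilde{\mathbf p}_s^k$, and $\tilde{\mathbf p}^k\cdot\nabla\tilde u_s^k=|\nabla\tilde u_s^k|$ on $\Omega_s$. Consequently $|u^{(k)}-u^*|\le8$, and $|\tilde u_s^k-u^*|\le8$ on $\bar\Omega_s$. So we may take $n$ large.

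*Step 1: Notation.* Fix $x_0\in\Omega$, and put $R=n^{1/8}$ and $\kappa=1/\log n$. Let $\eta=1$ on $B_{\sqrt R}$, let $\eta=0$ outside $B_R$, and let

$$\eta(x)=\frac{2\log(R/|x-x_0|_\infty)}{\log R}$$

in between. Then $\|\nabla\eta\|^2\le C\kappa$. We consider only $k\ge n/2$, so that $R^22^{-k}\le\kappa$.

For the Gauss-Seidel algorithm, let $\mathbf p^k=\tilde{\mathbf p}^{k-1}$ and $\omega_k=1$. For the Jacobi algorithm, let

$$\mathbf p^k=\frac1{1-2^{-k}}\sum_{l=0}^{k-1}2^{l-k}\tilde{\mathbf p}^l,\qquad\omega_k=\frac1{2-2^{-k}}.$$

In both cases $\mathbf p^k$ is a convex combination of the $\tilde{\mathbf p}^l$, and

$$\mathbf p^{k+1}=\mathbf p^k+\omega_k(\tilde{\mathbf p}^k-\mathbf p^k),\qquad U^k:=U(\mathbf p^k)=u^{(k)}+O(2^{-k}).$$

Put $d_s^k=\operatorname{div}(\tilde{\mathbf p}_s^k-\mathbf p_s^k)$ and $a_k=\sum_s\|d_s^k\|_\eta^2$. On the respective sets $\bar\Omega_s$ we have

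$$\begin{aligned}&\tilde u_1^k=U^k+d_1^k,\quad\tilde u_2^k=U^k+d_1^k+d_2^k&&\text{(Gauss-Seidel)},\\&\tilde u_s^k=U^k+d_s^k+O(2^{-k})&&\text{(Jacobi)}.\end{aligned}\tag{6}$$

*Step 2: A localized energy.* For admissible $\mathbf p$, define

$$\begin{aligned}\Phi(\mathbf p)&=\tfrac12\|U(\mathbf p)-u^*\|_\eta^2+\sum\eta^2(|\nabla u^*|-\mathbf p\cdot\nabla u^*)+b(U(\mathbf p)-u^*,\mathbf p-\mathbf p^*),\\T_k(\mathbf p)&=\sum_s\sum_{\Omega_s}\eta^2(|\nabla\tilde u_s^k|-\mathbf p\cdot\nabla\tilde u_s^k)\ge0,\end{aligned}$$

and write $\Phi_k=\Phi(\mathbf p^k)$. On $\Omega_s$ we have

$$0\le|\nabla u^*|-\tilde{\mathbf p}^l\cdot\nabla u^*\le2|\nabla(u^*-\tilde u_s^l)|\le C.$$

Hence $|\Phi_k|\le CR^2$, whatever $f$ is.

Let $\mathbf p,\mathbf p'$ be admissible and $\mathbf h=\mathbf p'-\mathbf p$. The last term of $\Phi$ is chosen so that (3) gives

$$\Phi(\mathbf p')-\Phi(\mathbf p)=-\sum\eta^2\,\mathbf h\cdot\nabla U(\mathbf p)+\tfrac12\|\operatorname{div}\mathbf h\|_\eta^2+b(\operatorname{div}\mathbf h,\mathbf p'-\mathbf p^*).$$

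Take $\mathbf p=\mathbf p^k$, and write $U^k=\tilde u_s^k+\varphi_s$ on $\bar\Omega_s$ with $\varphi_s\in V_s$. Applying (3) to each pair $(\varphi_s,\mathbf h_s)$, and then (4) and (6), we obtain

$$\begin{aligned}\Phi(\mathbf p')-\Phi_k={}&T_k(\mathbf p')-T_k(\mathbf p^k)+\sum_s\langle\varphi_s,\operatorname{div}\mathbf h_s\rangle_\eta+\tfrac12\|\operatorname{div}\mathbf h\|_\eta^2\\&+O\big(\sqrt{\kappa a_k}+\sqrt\kappa\,\|\operatorname{div}\mathbf h\|_\eta+\kappa\big).\end{aligned}\tag{7}$$

First let $\mathbf p'=\mathbf p^{k+1}$. Then $T_k(\mathbf p')=(1-\omega_k)T_k(\mathbf p^k)$. For the Gauss-Seidel algorithm, the two quadratic terms in (7) add up to $-a_k/2$. For the Jacobi algorithm, they add up to at most $-\omega_k(1-\frac32\omega_k)a_k+C\kappa$, because $\|\sum_sd_s^k\|_\eta^2\le3a_k$. In both cases

$$c\big(a_k+T_k(\mathbf p^k)\big)\le\Phi_k-\Phi_{k+1}+C\kappa.\tag{8}$$

Next let $\mathbf p'$ be arbitrary, and put

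$$\Delta(\mathbf p,\mathbf p')=\begin{cases}\frac12\|\operatorname{div}(\mathbf p_2-\mathbf p_2')\|_\eta^2&\text{(Gauss-Seidel)},\\ \sum_s\|\operatorname{div}(\mathbf p_s-\mathbf p_s')\|_\eta^2&\text{(Jacobi)}.\end{cases}$$

By (6), the sum $\sum_s\langle\varphi_s,\operatorname{div}\mathbf h_s\rangle_\eta$ equals $-\langle d_1^k,\operatorname{div}\mathbf h\rangle_\eta-\langle d_2^k,\operatorname{div}\mathbf h_2\rangle_\eta$ in the first case, and $-\sum_s\langle d_s^k,\operatorname{div}\mathbf h_s\rangle_\eta+O(\kappa)$ in the second. Expanding the squares, we see that in both cases it equals

$$\Delta(\mathbf p^{k+1},\mathbf p')-\Delta(\mathbf p^k,\mathbf p')+O\big(a_k+\sqrt{a_k}\,\|\operatorname{div}\mathbf h\|_\eta+\kappa\big).$$

We insert this in (7), and use Young's inequality and (8). With an absolute constant $A\ge1$, we get

$$\begin{aligned}\Phi_k-\Phi(\mathbf p')&+T_k(\mathbf p')+\tfrac14\|U(\mathbf p')-U^k\|_\eta^2\\&+\Delta(\mathbf p^{k+1},\mathbf p')-\Delta(\mathbf p^k,\mathbf p')\le A(\Phi_k-\Phi_{k+1})+C\kappa.\end{aligned}\tag{9}$$

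*Step 3: The last iterate.* For $1\le j\le n/2$, put

$$S_j=\sum_{k=n-j}^{n-1}(\Phi_k-\Phi_n),\qquad Y_j=\sum_{k=n-j}^{n-1}\Big(T_k(\mathbf p^n)+\tfrac14\|U^n-U^k\|_\eta^2\Big).$$

Let $S_0=0$, $\zeta_j=S_j-S_{j-1}=\Phi_{n-j}-\Phi_n$, and $\Delta_j=\Delta(\mathbf p^{n-j},\mathbf p^n)$. We sum (9) over $n-j\le k<n$, once with $\mathbf p'=\mathbf p^{n-j}$ and once with $\mathbf p'=\mathbf p^n$:

$$S_j-j\zeta_j+\Delta_j\le A\zeta_j+C\kappa j,\qquad S_j+Y_j-\Delta_j\le A\zeta_j+C\kappa j.\tag{10}$$

Since $\Delta_j\ge0$, the first inequality gives

$$\frac{S_j}{j+A}\ge\frac{S_{j-1}}{j-1+A}-\frac{C\kappa}j,\qquad\text{hence}\qquad S_j\ge-C\kappa j\log(2j).\tag{11}$$

Adding the two inequalities in (10) eliminates $\Delta_j$:

$$(j+2A)S_{j-1}+Y_j\le(j+2A-2)S_j+C\kappa j.$$

Let $\sigma_j=S_j/\big((j+2A)(j+2A-1)\big)$. Dividing by $(j+2A)(j+2A-1)(j+2A-2)$, we get

$$\sigma_{j-1}+c\,\frac{Y_j}{j^3}\le\sigma_j+\frac{C\kappa}{j^2}.$$

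Let $r=\lfloor\exp((\log n)^{1/4})\rfloor$ and $\tau=r^3$, and sum over $\tau<j\le n/2$. The sequence $Y_j$ is nonnegative and nondecreasing. Also $\sigma_{\lfloor n/2\rfloor}\le CR^2/n$, and (11) bounds $\sigma_\tau$ from below. Therefore

$$\frac{Y_\tau}\tau\le C\kappa\log(2\tau)+\frac{C\tau R^2}n\le C\kappa\log r.\tag{12}$$

*Step 4: Conclusion.* Let $\bar u$ be the mean of $U^k$ over $n-\tau\le k<n$. The terms $\omega_kd_s^k=\operatorname{div}(\mathbf p_s^{k+1}-\mathbf p_s^k)$ telescope, and $\omega_k$ is constant up to $O(2^{-k})$. So by (6), the mean of $\tilde u_s^k$ over the same $k$ equals $\bar u+O(1/\tau)$ on $\bar\Omega_s$.

Since $\eta=1$ on $B_r$, convexity gives

$$G_r(\bar u,\mathbf p^n)\le CY_\tau/\tau+Cr^2/\tau.$$

By Lemma 3 and (12),

$$|U^n(x_0)-u^*(x_0)|^2\le C\Big(\frac{\log r}{\log n}+\frac1r+\frac1{(\log r)^3}\Big)\le\frac C{(\log n)^{3/4}}.$$

As $u^{(n)}=U^n+O(2^{-n})$ and $x_0$ is arbitrary, the theorem is proved. $\square$

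For a straight interface, Lemma 2 can be applied to the iteration itself. This gives the optimal exponent in the mean.

**Theorem 2.** *For the block Gauss-Seidel algorithm on the two rectangles (5), and for all $N$, $N_1$, $f$, $\lambda>0$ and $n\ge2$,*

$$\max_{x\in\Omega}\Big(\frac1n\sum_{k=1}^n|u^{(k)}(x)-u^*(x)|^2\Big)^{1/2}\le\frac C{\lambda(\log n)^{3/2}}.$$

*In particular, the mean of the first $n$ iterates satisfies the same bound in the maximum norm.*

*Proof.* Let $n$ be large, fix $x_0$, and put $J=\lfloor\frac12\log_2n\rfloor$, $K=\lceil J/2\rceil$ and $\tau=\lfloor n^{1/16}\rfloor$.

We compare the run $(\tilde u_s^k,\tilde{\mathbf p}_s^k)$ with a second solution of the same recursion. This will be either the stationary one $(\mathbf 1_{\bar\Omega_s}u^*,\mathbf p_s^*)$ or a shifted one $(\tilde u_s^{k+m},\tilde{\mathbf p}_s^{k+m})$. Denote the differences by $(w_s^k,\mathbf q_s^k)$. Let $y_s^k=\operatorname{div}\mathbf q_s^k$, and let $y_2^{-1}$ be the difference of the initial values of $v_2$.

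Each $\mathbf q_s^k$ is one-sided, the inequality in (2) holds, and $w_s^k=y_s^k$ off $\Gamma$. On $\Gamma$ we have $w_1^k=y_1^k+y_2^{k-1}$ and $w_2^k=y_1^k+y_2^k$, so that

$$w_1^ky_1^k+w_2^ky_2^k=\tfrac12\big((w_1^k)^2+(w_2^k)^2\big)+\tfrac12\big((y_2^k)^2-(y_2^{k-1})^2\big).$$

The last term telescopes, and $|y_2^k|\le8$. Hence Lemma 2 applies when $\mathbb E$ is the sum over $s$ and the mean over $0\le k<n'$, for any $n'\ge n$.

Take first the stationary solution and $n'=2n$. By Lemma 2(i),

$$\frac1{2n}\sum_{k<2n}\sum_s\sum_{\Gamma\cap B_{2^J}}|\tilde u_s^k-u^*|^2\le C.\tag{13}$$

On $\Gamma$, the increments of the algorithm are

$$\tilde v_1^k-\tilde v_1^{k-1}=\tilde u_1^k-\tilde u_2^{k-1},\qquad\tilde v_2^k-\tilde v_2^{k-1}=\tilde u_2^k-\tilde u_1^k.\tag{14}$$

Now take a shift $1\le m\le\tau$ and $n'=n$. Then $y_s^k$ is a sum of $m$ increments. By (13), (14) and the Cauchy-Schwarz inequality,

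$$\mathbb E\sum_{\Gamma\cap B_\rho}|y_s^k|\le Cm\sqrt\rho\le Cn^{-1/16}\rho\qquad\text{for }2^K\le\rho\le2^J.$$

Lemma 2(ii), with $\gamma=Cn^{-1/32}$, gives

$$\frac1n\sum_{k<n}\sum_s\sum_{B_{2^K}}\big((w_s^k)^2+\mathbf q_s^k\cdot\nabla w_s^k\big)\le\frac C{(\log n)^3}\qquad\text{for each }1\le m\le\tau.\tag{15}$$

Let $r=\lfloor\tau^{1/3}\rfloor$ and $\bar u^k=\frac1\tau\sum_{m=1}^\tau u^{(k+m+1)}$. The function $u^{(k+1)}=U(\tilde{\mathbf p}^k)$ equals $\tilde u_s^k$ on $\Omega_s$. By the second identity in (14),

$$\bar u^k=\frac1\tau\sum_{m=1}^\tau\tilde u_s^{k+m}+O(1/\tau)\quad\text{on }\bar\Omega_s.$$

Moreover, $|\nabla\tilde u_s^{k+m}|-\tilde{\mathbf p}^k\cdot\nabla\tilde u_s^{k+m}\le\mathbf q_s^k\cdot\nabla w_s^k$ on $\Omega_s$. By convexity and (15),

$$\frac1n\sum_{k<n}G_r(\bar u^k,\tilde{\mathbf p}^k)\le\frac C{(\log n)^3}+\frac{Cr^2}\tau.$$

We apply Lemma 3 for each $k$ and take the mean. Since $\log r\ge c\log n$, this proves the theorem. $\square$

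## 5 A Worst-Case Example

We now construct an image on which the Gauss-Seidel algorithm keeps one pixel inaccurate for $n$ iterations.

**Theorem 3.** *For every $n\ge2$ and $\lambda>0$, there are $N\le Cn$, a partition (5), an image $f$ and a pixel $x_0$ such that the block Gauss-Seidel iterates satisfy*

$$u^{(k)}(x_0)-u^*(x_0)\ge\frac c{\lambda(\log n)^{3/2}}\qquad\text{for }k=1,\dots,n.$$

*Proof.* We exchange the two coordinates, so that $\Gamma$ is a column and $\Omega_1$ lies to its left, and we translate the grid as convenient. Let $A$ be a large absolute integer, to be fixed at the end. Until then, the constants $C$ do not depend on it. Put

$$J=\lceil\log_2n\rceil+A,\qquad M=2^J,\qquad\Lambda=A\sqrt J.$$

*Step 1: States and moves.* A *state* is a pair of functions $(W,a)$ on the rows $0,\dots,4M-1$ with $\sum_ja(j)=0$. We call $a$ the force. We allow three kinds of moves, each of which is reversible.

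1. Change $W$ on rows where $a=0$.
2. Redistribute $a$ within an interval of rows on which $W$ is constant, keeping its sum.
3. Replace $W(j),a(j)$ by $W',a'$ and add $a(j)-a'$ to $a(j+1)$, provided that
$$a'\,(W'-W(j+1))=a(j)\,(W(j)-W(j+1)).$$

Moves on disjoint sets of rows may be made simultaneously.

Let $(W_i,a_i)$, $0\le i\le T$, be states such that consecutive ones differ by a move. Set $W(i,j)=W_i(j)$ and

$$\mathbf Q(i,j)=\Big(a_{i+1}(j),\ \sum_{l\le j}(a_i-a_{i+1})(l)\Big)\qquad\text{for }0\le i<T,$$

with $W$ and $\mathbf Q$ equal to zero elsewhere. Then $\operatorname{div}\mathbf Q$ equals $a_0$ on column $0$, equals $-a_T$ on column $T$, and vanishes elsewhere. Substituting each move shows that $\mathbf Q\cdot\nabla W=0$ at every pixel.

*Step 2: The sequence of states.* We list the states from $i=T$ down to $i=0$. A *wire* $(\alpha,\phi)$ at row $y$ means that $W(y)=W(y+1)=\alpha$, $a(y)=\phi$ and $a(y+1)=0$.

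Wires $(\alpha,\phi),(\beta,\chi)$ at rows $y,y+2$ can be changed into $(\alpha',\phi'),(\beta,\chi+\phi-\phi')$ whenever $\phi(\alpha-\beta)=\phi'(\alpha'-\beta)$. This takes four moves: shift the force from $y$ to $y+1$, apply move 3 there, reset $W(y)$, and shift the force back.

Let $\Sigma_m$ be the state with $2m$ wires at rows $0,2,\dots,4m-2$, alternately $(1/m,1)$ and $(0,-1)$, and zero elsewhere. We start from $\Sigma_M$. To pass from $\Sigma_m$ to $\Sigma_{m/2}$, put $\alpha=1/m$ and transform all groups of four wires simultaneously:

$$\begin{aligned}&(\alpha,1),(0,-1),(\alpha,1),(0,-1)\\\to{}&(2\alpha,\tfrac12),(0,-\tfrac12),(\alpha,1),(0,-1)\\\to{}&(2\alpha,\tfrac12),(2\alpha,\tfrac12),(\alpha,0),(0,-1)\\\to{}&(0,0),(2\alpha,1),(\alpha,0),(0,-1)\\\to{}&(0,0),(2\alpha,1),(0,0),(0,-1).\end{aligned}$$

This takes $16$ moves.

Then, for $l=0,\dots,m-1$ in turn, we bring the wire at row $4l+2$ down to row $2l$ in three moves. We extend its value of $W$ down to row $2l$, shift its force there, and set $W=0$ on the rows $2l+2,\dots,4l+3$. During these $3m$ moves, $\nabla W=0$ wherever $\mathbf Q\ne0$.

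The whole stage occupies $O(m^2)$ pixels, on which $|W|\le2/m$ and $|\mathbf Q|\le C$. It therefore contributes $O(1)$ to $\sum W^2$. It also contributes $O(1)$ to $\sum|\mathbf Q|^2|\nabla W|$, since only $16$ columns count in this sum.

After $J$ stages we reach $\Sigma_1$, and we make three more moves:

- Shift the force from row $0$ to row $1$.
- Redistribute the negative force so that $a(2)=1/\Lambda-1$ and $a(j)=-1/(M\Lambda)$ for $3\le j\le M+2$.
- Apply move 3 at row $1$ to get $W(1)=\Lambda$, $a(1)=1/\Lambda$ and $a(2)=0$.

The result is the state $i=0$. With $x_0=(0,1)$, we have $T\le CM$ and

$$\sum_{x\ne x_0}W^2\le CJ,\qquad\sum|\mathbf Q|^2|\nabla W|\le C(J+\Lambda).\tag{16}$$

*Step 3: The image.* Let $\Omega$ be a square of side at most $CM$ that contains the construction with a margin, and let $\Gamma$ be column $T$. Put

$$h=\Lambda^{-3},\qquad w=\Lambda^{-4}W,\qquad\mathbf q=\Lambda^{-2}\mathbf Q.$$

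For large $A$ we have $|\mathbf q|\le1$. Define $\mathbf p=\sqrt{1-|\mathbf q|^2}\,\nabla w/|\nabla w|$ at the pixels of $\Omega_1$ where $\nabla w\ne0$, and $\mathbf p=0$ elsewhere. Since $\mathbf q\cdot\nabla w=0$, both $\mathbf p$ and $\mathbf p-\mathbf q$ are admissible and supported in $\Omega_1$. We take

$$f=-\operatorname{div}(\mathbf p-\mathbf q)-\mathbf 1_\Gamma\operatorname{div}\mathbf q.$$

The partial sums of $\operatorname{div}\mathbf q$ along $\Gamma$ are at most $\Lambda^{-2}$ in modulus. So $\mathbf 1_\Gamma\operatorname{div}\mathbf q$ is the divergence of an admissible field supported in $\Gamma\subset\Omega_2$. Thus $-f$ is the divergence of an admissible field, and $u^*=0$ by Proposition 1.

The function $z=f+\operatorname{div}\mathbf p$ equals $h=w(x_0)$ at $x_0$, equals $-h/M$ at $M$ other pixels, and vanishes elsewhere. By (16),

$$\|z-w\|^2\le\frac{Ch^2}A,\qquad\sum_{\Omega_1}(|\nabla w|-\mathbf p\cdot\nabla w)\le\sum|\mathbf q|^2|\nabla w|\le\frac{Ch^2}A.\tag{17}$$

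*Step 4: The iterates.* Each local step is a projection onto a convex set, so it lowers $\|f+v_1+v_2\|^2$ by at least the squared length of the step. The field $\mathbf p$ is a competitor in the first step. Hence, for $1\le k\le n$,

$$\|u^{(k)}\|\le\|z\|\le2h,\qquad\|v_2^{(k)}\|\le2h\sqrt n.$$

The supports of $w$ and $v_2^{(k)}$ meet only in $\Gamma$, and $\sum_\Gamma w^2=2h^2/(M\Lambda^2)$. Since $M\ge n$, we get $|\langle w,v_2^{(k)}\rangle|\le Ch^2/A$. Together with (17), this yields

$$\langle w,u^{(k)}\rangle=\langle w,z\rangle+\sum_{\Omega_1}(\mathbf p-\tilde{\mathbf p}^{k-1})\cdot\nabla w+\langle w,v_2^{(k)}\rangle\ge\langle w,z\rangle-\frac{Ch^2}A.$$

Therefore

$$\|u^{(k)}-w\|^2\le\|z-w\|^2+\frac{Ch^2}A\le\frac{Ch^2}A.$$

We fix $A$ so that the right side is at most $h^2/4$. Then $u^{(k)}(x_0)\ge h/2\ge c(\log n)^{-3/2}$. $\square$
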